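# Perfect Reconstruction Privacy Without Downloading the Whole Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a decoder with side information must be told if its reconstruction is to be as unpredictable to the sender as the distortion constraint allows. We consider a memoryless binary source, finite side information, Hamming distortion and a deterministic encoder. With the known single-letter scheme the answer is all or nothing: the rate is either zero or the Slepian–Wolf rate. We prove that optimal codes obey this law at every distortion if and only if the side information channel is equivalent to a binary symmetric channel. For every other nontrivial channel, intermediate rates occur on an interval of distortions set by its Bhattacharyya coefficient. The Bhattacharyya threshold also decides when codes with no slack in either constraint can compress at all. For erased side information it is sharp within a factor $\sqrt e$ in the erasure probability for all codes, and sharp for linear encoders of a uniform source. With erasures, at distance $\eta$ from the zero-rate threshold, sending the weight of each block gives perfect privacy at rate $O(\eta^{2/3}\log(1/\eta))$, while linear encoders of a uniform source need rate $\Theta(1/\log(1/\eta))$.

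## I. Introduction

A user who acts on data from a provider may not want the provider to predict the action. Kittichokechai, Oechtering and Skoglund [1] modelled this by adding a privacy constraint to the Wyner–Ziv problem [2]. The decoder may randomize, and its privacy from the encoder is measured by $H(\hat X^n|X^n)/n$.

For a binary source at Hamming distortion $D$, this equivocation is at most the binary entropy $h(D)$. We call that value *perfect privacy*. There are two obvious ways to reach it. If the side information is good enough, the decoder needs no message and simply degrades what it has. Otherwise it can download the whole source at the Slepian–Wolf rate $H(X|Y)$ and add noise itself. In this work we ask whether anything lies in between.

The inner bound of [1] suggests not, since it jumps from one rate to the other. A small example shows that this is misleading. Let the source be uniform, let the side information be erased with probability $1/2$, and take $D=1/8$. The inner bound requires $1/2$ bit per symbol. Instead, let the encoder describe only the parity of each pair of symbols, which costs $3/8$ bit per symbol. Unless both symbols are erased, the decoder knows the pair. It can then choose its noise to offset the errors made on pairs where it has to guess. The sender does not know which pairs these are, and from its viewpoint the errors can be made exactly i.i.d.

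### A. Overview of Problem Settings and Organization

- Section II treats general side information. We show that the all-or-nothing law holds only for binary symmetric side information. In particular, the inner bound of [1] is strictly suboptimal for every other nontrivial side information channel. We also treat causal decoders and codes with no slack.
- Section III treats erased side information, as in the binary example of [1]. We bound the point at which the full download becomes necessary, show that the rate does not jump at the zero-rate threshold, and compare with linear encoders.

### B. Related Work

The closest work is [1], whose model we use unchanged. A full download is the classical price of privacy in single-server private information retrieval [3], and side information can lower that price [4], [5]. There the user sends a query and hides an index. Here nothing is sent back, and the output itself is hidden.

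Data et al. [6] give single-letter rates for computing a randomized function with privacy against the sender. They prescribe the joint law of the source, the side information and the output. Perfect privacy prescribes only the channel from source to output, and our codes use the remaining freedom. Haddadpour et al. [7] simulate one channel with another, but they encode the channel input, which is not possible here.

One of our schemes relies on the theorem of Mu, Pomatto, Strack and Tamuz [8] on Blackwell dominance in large samples. That Rényi order $1/2$ can decide such dominance was observed in examples by Azrieli [9] and in [8, Prop. 2]. Linear codes on erasure and symmetric channels are compared in [10] and, sharply, in [11]. We use [11] only for linear encoders. Our converse for arbitrary encoders combines two standard devices, a second sample from the posterior and Han's inequality.

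## II. Perfect End-user Privacy at Encoder

### A. Problem Formulation

Let $(X_i,Y_i)$ be i.i.d., where $X\in\{0,1\}$ takes both values with positive probability and $Y$ has a finite alphabet. Write $P_x(y)=P_{Y|X}(y|x)$ and
$$B=\sum_y\sqrt{P_0(y)P_1(y)}.$$
We assume $0<B<1$. This excludes only the trivial cases in which $Y$ determines $X$ or is independent of it. Logarithms are natural, $0<D<1/2$, and $Q$ denotes the channel BSC($D$).

A code consists of a deterministic encoder $W=f(X^n)\in\mathcal W^{(n)}$ and a stochastic decoder $p(\hat x^n|w,y^n)$. Its expected Hamming distortion per symbol is denoted by $\bar D$.

**Definition 1.** The *perfect privacy rate* $R^*(D)$ is the least $R$ such that, for every $\delta>0$ and all large $n$, some code satisfies
$$\tfrac1n\log|\mathcal W^{(n)}|\le R+\delta,\qquad \bar D\le D+\delta,\qquad \tfrac1nH(\hat X^n|X^n)\ge h(D)-\delta .$$

Thus $R^*(D)$ is the least rate on the edge $\triangle=h(D)$ of the rate-distortion-equivocation region of [1]. For any code, define $\kappa$ by
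$$n\kappa=\mathrm{KL}\big(P_{X^n\hat X^n}\,\|\,P_{X^n}Q^n\big)=n\Big[h(D)+(\bar D-D)\log\tfrac{1-D}{D}\Big]-H(\hat X^n|X^n).\tag{1}$$
Then $\kappa\to0$ along the codes of Definition 1 as $\delta\to0$. All converse proofs refer to such a sequence of codes.

**Definition 2.** Let $D_0$ be the least crossover probability of a BSC that is a degraded version of $P_{Y|X}$. Let $b(D)=2\sqrt{D(1-D)}$, and define $D_1\in(0,1/2)$ by $b(D_1)=B$. The side information is *BSC-equivalent* if $P_1(y)/P_0(y)$ takes only two values, $\lambda$ and $1/\lambda$.

Suppose a kernel $K$ degrades $P_{Y|X}$ to BSC($D_0$). By the Cauchy–Schwarz inequality,
$$\sum_yK(\hat x|y)\sqrt{P_0(y)P_1(y)}\le\sqrt{D_0(1-D_0)}\qquad\text{for }\hat x=0,1.$$
Hence $D_1\le D_0$. The equality condition shows that $D_1=D_0$ if and only if the side information is BSC-equivalent.

### B. Result

The inner bound of [1, Sec. II-D] consists of the tuples with $R\ge I(X;U|Y)$, $D\ge\Pr(\hat X\ne X)$ and $\triangle\le H(\hat X|U,X)$, for some $P_{XY}P_{U|X}P_{\hat X|U,Y}$.

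**Proposition 1 (Single-letter scheme).** *At $\triangle=h(D)$, the least rate in this inner bound is $0$ if $D\ge D_0$, and $H(X|Y)$ if $D<D_0$.*

*Proof.* The two rates are attained by constant $U$ and by $U=X$. As in (1), the constraints force $P_{\hat X|U,X}=Q$. If some $u$ is compatible with both values of $X$, then $P_{\hat X|U=u,Y}$ degrades $P_{Y|X}$ to $Q$, so $D\ge D_0$. Otherwise $U$ determines $X$, and $I(X;U|Y)=H(X|Y)$. ∎

Let $P_{\min}$ be the smallest positive value of $P_x(y)$.

**Proposition 2 (Perfect privacy rate).** *We always have $R^*(D)\le H(X|Y)$. Moreover:*

*(a) $R^*(D)=0$ if and only if $D\ge D_0$.*

*(b) $R^*(D)<H(X|Y)$ if $D>D_1$.*

*(c) $R^*(D)=H(X|Y)$ if $D<D_0$ and the side information is BSC-equivalent.*

*(d) $R^*(D)=H(X|Y)$ if $b(D)<P_{\min}/e$.*

*Consequently, $R^*(D)\in\{0,H(X|Y)\}$ for every $D$ if and only if the side information is BSC-equivalent. In every other case, $0<R^*(D)<H(X|Y)$ on the nonempty interval $D_1<D<D_0$.*

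*Proof.* See Appendix B for (a) and (b), and Appendix C for (c) and (d). In the achievable scheme, the encoder leaves two complementary blocks undistinguished and the decoder simulates $Q$ on that pair. ∎

The threshold $D_0$ compares one use of the side information channel with one use of $Q$. A block code lets the decoder pool many uses, and the comparison then moves to the Bhattacharyya coefficients.

### C. Causal Side Information

Pooling requires the decoder to look ahead. Consider causal reconstruction as in [1], where $\hat X_i\sim p(\hat x_i|w,y^i,\hat x^{i-1})$.

**Proposition 3 (Causal reconstruction).** *With causal reconstruction, the perfect privacy rate is $0$ if $D\ge D_0$, and $H(X)$ if $D<D_0$.*

*Proof.* Achievability is immediate. For the converse, let $D<D_0$ and $U_i=(W,X^{i-1})$. By causality, given $X^n$, the symbol $\hat X_i$ is obtained from $Y_i$ through a kernel that depends only on $U_i$.

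By compactness there is a $\gamma>0$ such that, for every kernel, at least one of its two conditional error probabilities differs from $D$ by $\gamma$ or more. Given $U_i$, therefore, at most one value of $X_i$ has conditional error probability at distance less than $\gamma$ from $D$. Guess that value. By (2) in Appendix A and Markov's inequality, the guess fails with probability $o(1)$ on average over $i$. Fano's inequality gives $H(X^n|W)=\sum_iH(X_i|U_i)=o(n)$. ∎

### D. Special Case: Codes with no slack

Call a code *exact* if $\bar D\le D$ and $H(\hat X^n|X^n)\ge nh(D)$. By (1), this means that $P_{\hat X^n|X^n}=Q^n$.

**Proposition 4 (Exact codes).** *If $D<D_1$, every exact code has an injective encoder, and hence rate at least $\log2$. If $D>D_1$, there are exact codes of rate less than $\log 2$.*

*Proof.* Suppose two source sequences at Hamming distance $k\ge1$ share a description. The same kernel then maps their side information laws to their reconstruction laws. A kernel cannot decrease the Bhattacharyya coefficient, so $B^k\le b(D)^k$, that is, $D\ge D_1$. The second claim is proved in Appendix B. ∎

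## III. Binary Example

Let $Y$ be $X$ erased with probability $p_e\in(0,1)$. Then $D_0=p_e/2$ and $B=p_e$. By Proposition 2, the rate is zero exactly when $p_e\le2D$, and the full download can be avoided when $p_e<b(D)$. For $D<D_0$, write $\eta=p_e-2D$.

**Proposition 5 (Arbitrary encoders).**

*(a) $R^*(D)=H(X|Y)$ if $b(D)<p_e(1-p_e)^{(1-p_e)/(2p_e)}$. In particular, this holds if $p_e>\sqrt e\,b(D)$.*

*(b) If $D<D_0$ and a positive integer $L$ satisfies $3\eta L^{3/2}\le\min\{2D,1-2D\}$, then*
$$R^*(D)\le\frac{\log(L+1)}{L}.$$
*Hence $R^*(D)=O\big(\eta^{2/3}\log(1/\eta)\big)$ as $\eta\downarrow0$ with $p_e$ fixed.*

*Proof.* See Appendix C for (a) and Appendix D for (b). In (b), the encoder sends only the number of ones in each block of length $L$. ∎

Thus the rate tends to zero at the threshold $D_0$, where the inner bound jumps. For a uniform source it cannot vanish faster than quadratically. Indeed, the conditional rate-distortion function gives $R^*(D)\ge p_e[\log2-h(D/p_e)]\ge\eta^2/(2p_e)$.

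Let $R_{\rm lin}(D)$ be defined like $R^*(D)$, with encoders that are linear over $\mathbb F_2$ and arbitrary decoders.

**Proposition 6 (Linear encoders).** *Let $X$ be uniform.*

*(a) $R_{\rm lin}(D)<H(X|Y)$ if $p_e<b(D)$, and $R_{\rm lin}(D)=H(X|Y)$ if $p_e>b(D)$.*

*(b) $R_{\rm lin}(D)=\Theta\big(1/\log(1/\eta)\big)$ as $\eta\downarrow0$ with $p_e$ fixed.*

*Proof.* See Appendix E. ∎

**Remark 1.** A parity helps only when every other symbol in it is known, which is exponentially unlikely for long parities. A count gives a little information about every erased symbol. This explains why counting reaches a polynomial rate in $\eta$ and linear encoders do not.

**Remark 2.** For $p_e=1/2$, the value used in [1], the rate is zero exactly when $D\ge1/4$. It lies strictly between $0$ and $H(X|Y)$ for $0.067\le D<1/4$, and it equals $H(X|Y)$ for $D\le0.032$.

## IV. Conclusion

For binary sources under Hamming distortion, perfect privacy from the sender is all or nothing exactly when the side information is BSC-equivalent. In all other nontrivial cases, block codes reach it at intermediate rates that the single-letter scheme misses.

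We have not determined the value of $R^*(D)$ in the intermediate range, including its exact order at the zero-rate threshold. We have also not shown that $D_1$ is the exact threshold for arbitrary codes with vanishing slack. For erasures, a factor of at most $\sqrt e$ remains.

## Appendix A: Two Lemmas

Let $\tilde X^n$ be the output of $Q^n$ with input $X^n$, and let $d_i(x^n)=\Pr(\hat X_i\ne x_i|X^n=x^n)$.

**Lemma 1.** *If $\kappa\le1/2$, then*
$$\frac1n\sum_i\mathbb E|d_i(X^n)-D|\le\sqrt{\kappa/2},\tag{2}$$
$$H(X^n|W,Y^n)\le H(X^n|W,\tilde X^n)+nh\big(\sqrt{\kappa/2}\big).\tag{3}$$

*Proof.* By Marton's inequality [12], a law $\mu$ on $\{0,1\}^n$ can be coupled with a product law $\nu$ at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\mu\|\nu)/2}$. Apply this for each $x^n$ and use Jensen's inequality. We obtain a coupling in which $\hat X^n$ and $\tilde X^n$ differ in at most $n\sqrt{\kappa/2}$ places on average. This gives (2), and also $H(\tilde X^n|\hat X^n)\le nh(\sqrt{\kappa/2})$. Then (3) follows from
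$$H(X^n|W,Y^n)\le H(X^n|W,\hat X^n)\le H(\tilde X^n|\hat X^n)+H(X^n|W,\tilde X^n).\qquad∎$$

Since $H(W)\ge nH(X|Y)-H(X^n|W,Y^n)$, a full download is necessary whenever we can show that $H(X^n|W,Y^n)=o(n)$.

Call a map $v$ on $\{0,1\}^L$ *admissible* if there is a kernel $K$ such that
$$\sum_{y^L}P^L(y^L|x^L)\,K(\hat x^L|v(x^L),y^L)=Q^L(\hat x^L|x^L)\quad\text{for all }x^L,\hat x^L.$$

**Lemma 2.** *If $v$ is admissible and $V=v(X^L)$, then*
$$R^*(D)\le\tfrac1LH(V|Y^L)=H(X|Y)-\tfrac1LH(X^L|V,Y^L).$$
*If $v$ is linear, the same bound holds for $R_{\rm lin}(D)$.*

*Proof.* Apply $v$ to successive blocks, and send the fewer than $L$ remaining symbols uncoded. Convey the values of $V$ by Slepian–Wolf coding, which can be done with a linear map [13]. The decoder applies $K$ to each block.

With probability $1-o(1)$, its output equals that of an ideal decoder that knows the values of $V$. The ideal decoder realizes $Q^n$. The distortion therefore differs from $D$ by $o(1)$. By Fano's inequality, the equivocation differs from $nh(D)$ by $o(n)$. ∎

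The identity map is admissible, so $R^*(D)\le H(X|Y)$.

## Appendix B: Proof of Proposition 2(a), (b)

*Part (a).* If $D\ge D_0$, a constant map is admissible. Conversely, let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Then
$$H(W)\ge I(X^n;\hat X^n|Y^n)\ge\sum_iI(X_i;\hat X_i|Y_i)\ge nI(X_J;\hat X_J|Y_J).$$
If the rate tends to zero, any limit point of the law of $(X_J,Y_J,\hat X_J)$ satisfies $X-Y-\hat X$. By (2), it also has $P_{\hat X|X}=Q$. Hence $D\ge D_0$.

*Part (b).* Let $R_t$ denote Rényi divergence of order $t$. We use the following form of [8, Thm. 1].

> Let $(\mu_0,\mu_1)$ and $(\nu_0,\nu_1)$ be pairs of strictly positive laws on finite sets. Suppose that $R_t(\mu_\theta\|\mu_{1-\theta})>R_t(\nu_\theta\|\nu_{1-\theta})$ for $\theta=0,1$ and all $t\in(0,\infty]$. Then, for all large $m$, a single kernel maps $\mu_\theta^{\otimes m}$ to $\nu_\theta^{\otimes m}$ for both $\theta$.

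Strictness at $t=\infty$ supplies the genericity assumption of [8].

The decoder may replace each $Y_i$ by a uniform symbol with small probability, while keeping $B<b(D)$. To construct the kernel, we may therefore assume that $P_0$ and $P_1$ are strictly positive. Take
$$\mu_0=P_0\times P_1,\qquad\mu_1=P_1\times P_0,$$
and define $\nu_0,\nu_1$ in the same way from $Q$.

Let $\ell=\log(P_0/P_1)$, and let $\mathbb E_*$ denote expectation under the law $\sqrt{P_0P_1}/B$. For $t\ne1$, both divergences between $\mu_0$ and $\mu_1$ equal $\frac{2}{t-1}\log\Gamma(|t-\frac12|)$, where
$$\Gamma(s)=B\sqrt{\mathbb E_*e^{s\ell}\;\mathbb E_*e^{-s\ell}}=B\min_{c\in\mathbb R}\mathbb E_*\cosh\big(s(\ell+c)\big).$$
At $s=1/2$ the minimum is attained at $c=0$ and equals $1/B$.

Define $\varphi_s$ on $[1,\infty)$ by $\varphi_s(\cosh z)=\cosh(2sz)$. Its derivative at $\cosh z$ is $2s\sinh(2sz)/\sinh z$. So $\varphi_s$ is nondecreasing, concave for $s\le1/2$, and convex for $s\ge1/2$. Apply Jensen's inequality to $\varphi_s(\cosh((\ell+c)/2))$, with $c=0$ in the concave case and with every $c$ in the convex case. This gives
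$$\Gamma(s)\le B\varphi_s(1/B)\ \ (s\le\tfrac12),\qquad\Gamma(s)\ge B\varphi_s(1/B)\ \ (s\ge\tfrac12).$$

The function $B\varphi_s(1/B)$ is the $\Gamma$ of BSC($D_1$). Hence the divergences of $(\mu_0,\mu_1)$ are at least those obtained from BSC($D_1$). By continuity this includes $t=1$ and $t=\infty$. For a BSC, each of these divergences decreases strictly in the crossover probability on $(0,1/2)$. Since $D>D_1$, the hypothesis of the quoted theorem holds.

For some $m$, therefore, one kernel simulates $Q^{2m}$ from $Y^{2m}$ on both inputs $(01)^m$ and $(10)^m$. The map $v$ that merges these two blocks and distinguishes all others is admissible. Since $B>0$, the side information can confuse the two blocks, so $H(X^{2m}|V,Y^{2m})>0$. Lemma 2 proves (b).

Sending $V$ without compression gives an exact code of rate $\frac1{2m}\log(2^{2m}-1)$. This completes the proof of Proposition 4. ∎

## Appendix C: Proof of Propositions 2(c), (d) and 5(a)

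*Proposition 2(c).* Passing to a sufficient statistic, we may take $P_{Y|X}$ to be BSC($D_0$). This channel is $Q$ followed by BSC($q$), for some $q\in(0,1/2)$. The second stage can be realized by erasing a random set $S$, which contains each index independently with probability $2q$, and filling it with fair bits. Therefore
$$\begin{aligned}H(X^n|W,Y^n)-H(X^n|W,\tilde X^n)&\ge I(X^n;\tilde X_S|W,S,\tilde X_{S^c})\\&\ge2q\sum_i\big[H(\tilde X_i|W,\tilde X^{n\setminus i})-h(D)\big]\\&\ge2qn\big[h(D\star h^{-1}(\alpha))-h(D)\big].\end{aligned}$$
Here $\alpha=\frac1n\sum_iH(X_i|W,\tilde X^{n\setminus i})$, and $\star$ is binary convolution. The last step is Mrs. Gerber's lemma, with its convexity statement [14].

By (3), the left side is at most $o(n)$, so $\alpha\to0$. Since $H(X^n|W,\tilde X^n)\le n\alpha$, a second use of (3) gives $H(X^n|W,Y^n)=o(n)$.

*Propositions 2(d) and 5(a).* Draw $X'^n$ from the posterior law of $X^n$ given $(W,Y^n)$, using fresh randomness. Given $(W,Y^n)$, the sequences $X^n$, $X'^n$ and $\hat X^n$ are independent, and the first two have the same law. Put
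$$C_i=X_i\oplus X_i',\qquad N_i=X_i\oplus\hat X_i,\qquad\rho=\Pr(C_J=1),$$
with $J$ uniform as before. We bound $I(X'^n;\hat X^n|X^n)$ from both sides.

*Lower bound.* Exchanging $X^n$ and $X'^n$ preserves the joint law and flips $N_i$ wherever $C_i=1$. So $N_J$ is a fair bit given $C_J=1$.

Let $q_D$ be the Bernoulli($D$) mass function. On the event $C_J=0$, bound the entropy of $N_J$ by its cross-entropy with $q_D$. This gives
$$\begin{aligned}\tfrac1nH(\hat X^n|X^n,X'^n)\le H(N_J|C_J)&\le\rho\log2+\mathbb E[-\log q_D(N_J)]-\tfrac\rho2\log\tfrac1{D(1-D)}\\&=\mathbb E[-\log q_D(N_J)]+\rho\log b(D).\end{aligned}$$
The last expectation is the bracket in (1). Hence
$$I(X'^n;\hat X^n|X^n)\ge n\rho\log\frac1{b(D)}-n\kappa.\tag{4}$$

*Upper bound.* Given $X^n$, we have the Markov chain $X'^n-Y^n-\hat X^n$, and the $Y_i$ are independent. So
$$I(X'^n;\hat X^n|X^n)\le I(X'^n;Y^n|X^n)\le\sum_iI(X'^n;Y_i|X^n,Y^{n\setminus i}).$$
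Let $\nu$ be the posterior law of $X^n$ given $(W,Y^{n\setminus i})$. The law of $X'^n$ given $(X^n,Y^n)$ is proportional to $\nu(x'^n)P_{x_i'}(Y_i)$. Thus $X'^n$ depends on $Y_i$ only through $X_i'$, and the $i$th term equals $I(C_i;Y_i|X^n,Y^{n\setminus i})$. We claim that
$$I(C_i;Y_i|X^n,Y^{n\setminus i})\le\Pr(C_i=1)\log(1/\beta),\tag{5}$$
where $\beta=P_{\min}/e$ in general, and $\beta=p_e(1-p_e)^{(1-p_e)/(2p_e)}$ for erasures.

Write $g(z)=-(1-z)\log(1-z)$, so that $g(z)\le z$. Fix $(X^n,Y^{n\setminus i})$. Let $r(y)$ be the probability that $C_i=1$ given $Y_i=y$, and let $\bar r$ be its mean. Since $r(Y_i)\le\bar r/P_{\min}$, the mutual information is
$$\mathbb E\Big[r\log\frac r{\bar r}\Big]+\mathbb E\Big[(1-r)\log\frac{1-r}{1-\bar r}\Big]\le\bar r\log\frac1{P_{\min}}+g(\bar r)\le\bar r\log\frac e{P_{\min}}.$$
Averaging proves the general case of (5).

For erasures, let $z$ be the $\nu$-probability of the value $1-X_i$ at position $i$. The mutual information is now
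$$h(p_ez)-p_eh(z)=p_ez\log\frac1{p_e}+\sum_{k\ge2}\frac{(p_e-p_e^k)z^k}{k(k-1)}\le p_ez\log\frac1{p_e}+z^2g(p_e).$$
Given $(W,Y^{n\setminus i})$, let $\pi$ be the posterior probability that $X_i=1$. Then $z=\pi$ with probability $1-\pi$, and $z=1-\pi$ with probability $\pi$. Hence $\mathbb Ez^2=\frac12\mathbb Ez$. Also $\Pr(C_i=1)=p_e\mathbb Ez$. This proves (5) with
$$\log\frac1\beta=\log\frac1{p_e}+\frac{g(p_e)}{2p_e},$$
and shows that $\beta\ge p_e/\sqrt e$.

*Conclusion.* Combining (4) and (5) gives $\rho\log(\beta/b(D))\le\kappa$. If $b(D)<\beta$, then $\rho\to0$, and
$$H(X^n|W,Y^n)=H(X^n|W,Y^n,X'^n)\le H(X^n|X'^n)\le nh(\rho)=o(n).\qquad∎$$

## Appendix D: Proof of Proposition 5(b)

Write the symbols as $\pm1$. We show that $v(x^L)=\sum_jx_j$ is admissible. It takes $L+1$ values, so Lemma 2 then gives the result.

For $S\subseteq\{1,\dots,L\}$, let $\Pi_S$ be the law of $\hat x^L$ that copies $x^L$ outside $S$ and is uniform on $S$. Put
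$$a_k=p_e^k(1-p_e)^{L-k},\qquad q_k=(2D)^k(1-2D)^{L-k}.$$
The erased set equals $S$ with probability $a_{|S|}$, and $Q^L(\cdot|x^L)=\sum_Sq_{|S|}\Pi_S$.

*An identity between erasure patterns.* Let $\sigma_S=\sum_{j\in S}x_j$ and $\hat\sigma_S=\sum_{j\in S}\hat x_j$. With $\operatorname{sgn}0=0$, define the following functions of $\hat x^L$:
$$G_S=(\hat\sigma_S+\sigma_S)\operatorname{sgn}\hat\sigma_S,\qquad F_S=\sum_{j\notin S}x_j\operatorname{sgn}(\hat\sigma_S+x_j).$$
When $S$ is the erased set, the decoder knows $\Pi_S$, $F_S$ and $G_S$, because $v(x^L)$ and the unerased symbols determine $\sigma_S$.

For $j\in S$ we have $\Pi_{S\setminus j}=(1+x_j\hat x_j)\Pi_S$. Therefore
$$\sum_{j\in S}\hat x_j\Pi_{S\setminus j}=(\hat\sigma_S+\sigma_S)\Pi_S.$$
Multiply by $\operatorname{sgn}\hat\sigma_S$ and sum over $|S|=k$. Since $\hat x_j=x_j$ on the support of $\Pi_{S\setminus j}$, we get
$$\sum_{|S|=k-1}F_S\Pi_S=\sum_{|S|=k}G_S\Pi_S,\qquad1\le k\le L.\tag{6}$$

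Let $m_k$ be the mean absolute value of a sum of $k$ independent fair signs. Its second and fourth moments give $m_k\ge\sqrt{k/3}$ by Hölder's inequality. For $|S|=k$, symmetry shows that under $\Pi_S$
$$\mathbb EG_S=m_k,\qquad\mathbb EF_S=\frac{L-k}{k+1}\,m_{k+1}.\tag{7}$$

*The decoder.* Let
$$\phi_k=\Pr(\mathrm{Bin}(L,p_e)\ge k)-\Pr(\mathrm{Bin}(L,2D)\ge k).$$
Set $c_k=\phi_k/\big(\binom Lkm_k\big)$ for $1\le k\le L$, and $c_0=c_{L+1}=0$. When the erased set is $S$, with $|S|=k$, the decoder draws $\hat x^L$ from
$$K_S=\frac{q_k+c_kG_S-c_{k+1}F_S}{a_k}\;\Pi_S.$$
By (6), the correction terms cancel on averaging over $S$. So $\sum_Sa_{|S|}K_S=Q^L(\cdot|x^L)$, as required. By (7), the total mass of $K_S$ is
$$\frac{\binom Lkq_k+\phi_k-\phi_{k+1}}{\binom Lka_k}=1.$$

*Nonnegativity.* Let $\gamma=\min\{2D,1-2D\}$. For $1\le k\le L$,
$$\phi_k=k\binom Lk\int_{2D}^{p_e}t^{k-1}(1-t)^{L-k}\,dt\le k\binom Lk\,\eta\Big(\frac{p_e}{2D}\Big)^L(2D)^{k-1}(1-2D)^{L-k}.$$
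The hypothesis gives $(p_e/2D)^L\le e^{\eta L/2D}\le e^{1/3}$. Hence, for every $0\le k\le L$, both $c_k$ and $c_{k+1}$ lie between $0$ and $e^{1/3}\sqrt{3L}\,\eta q_k/\gamma$. Since $G_S\ge-k$ and $F_S\le L-k$, the numerator of $K_S$ is at least
$$q_k\Big(1-\frac{\sqrt3\,e^{1/3}\eta L^{3/2}}{\gamma}\Big)\ge q_k\Big(1-\frac{e^{1/3}}{\sqrt3}\Big)>0.\qquad∎$$

## Appendix E: Proof of Proposition 6

Given $W$, the source is uniform on a coset of a linear code. Given $W$ and any subset of the source symbols, each remaining symbol is either determined or a fair bit.

Let $\psi_i(t)$ be the probability that $X_i$ is determined by $W$ and a random subset of the other symbols, each included independently with probability $t$. This function is nondecreasing. Let $\Phi(t)$ be the entropy of $X^n$ given $W$ and the output of an erasure channel with erasure probability $t$. Differentiating coordinate by coordinate, as in the area theorem [15], gives
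$$\Phi'(t)=\log2\sum_i\big(1-\psi_i(1-t)\big),\qquad\Phi(0)=0,\qquad\Phi(1)=n\log2-H(W).\tag{8}$$
In particular, $\Phi$ is convex.

*Part (a), achievability.* Let $p_e<b(D)$. The erasure channel and $Q$ are both symmetric under flipping any input coordinate. So the kernel of Appendix B transfers to every pair of complementary blocks of length $L=2m$. The linear map $v(x^L)=(x_1\oplus x_j)_{j=2}^L$ is therefore admissible. It has $H(X^L|V,Y^L)=p_e^L\log2>0$, and Lemma 2 applies.

*Part (a), converse.* We use the following result of [11].

> For a uniform word of a binary linear code, the conditional entropy given the output of a binary-input memoryless symmetric channel is at most that given the output of the erasure channel with the same Bhattacharyya coefficient.

By symmetry, the same holds for cosets. If $p_e>b(D)$, then (3) and convexity give
$$\Phi(p_e)\le\Phi(b(D))+o(n)\le\frac{b(D)}{p_e}\Phi(p_e)+o(n).$$
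Hence $H(X^n|W,Y^n)=\Phi(p_e)=o(n)$.

*Part (b), lower bound.* We have $\Pr(\hat X_i\ne X_i)\ge\frac{p_e}2\big(1-\psi_i(1-p_e)\big)$. By (2), the left side is at most $D+\eta/4$ for all but $o(n)$ indices. For these indices, $\psi_i(1-p_e)\ge\eta/(2p_e)$.

Intersecting $m$ independent random subsets shows that $\psi_i(t^m)\le\psi_i(t)^m$, a standard fact about increasing events [16]. Take
$$m=\lceil\log(2p_e/\eta)\rceil,\qquad t_0=(1-p_e)^{1/m}\le1-p_e/m.$$
Then $\psi_i(t_0)\ge1/e$ for the same indices. By (8),
$$H(W)=\log2\sum_i\int_0^1\psi_i(t)\,dt\ge(n-o(n))\,\frac{p_e\log2}{e\,m}.$$

*Part (b), upper bound.* Use the notation of Appendix D, and let $v(x^L)=\prod_jx_j$ be the parity. When the erased set is $S$, with $|S|=k$, the decoder knows $\prod_{j\in S}x_j$. It draws from
$$\Big(1+\lambda_k\prod_{j\in S}x_j\hat x_j\Big)\Pi_S,\qquad\lambda_k=\frac{(-2D)^k-(-p_e)^k}{a_k}.$$
This has total mass one. It is nonnegative when every $|\lambda_k|\le1$, which holds if $L\eta\le p_e(1-p_e)^L$. For every input $x^L$ and every set $A$,
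$$\mathbb E\prod_{j\in A}x_j\hat X_j=(1-p_e)^{|A|}+\sum_{S\subseteq A}\big[(-2D)^{|S|}-(-p_e)^{|S|}\big]=(1-2D)^{|A|}.$$
These moments identify the output law as $Q^L(\cdot|x^L)$. So the parity is admissible for $L$ of order $\log(1/\eta)$, and Lemma 2 gives $R_{\rm lin}(D)\le(\log2)/L$. ∎

For $L=2$, the condition $|\lambda_k|\le1$ reduces to $p_e^2\le2D$. This is the example of Section I.
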